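\documentclass[10pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[a4paper,left=3.3cm,right=3.3cm,top=3cm,bottom=3.3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Scal}{\mathcal{S}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Reg}{Reg}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{The price of unknown noise in the deconvolution\\ of repeated measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

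\begin{abstract}
The distribution of a light-tailed signal can be recovered from repeated measurements whose errors are independent and otherwise unknown. We show that not knowing the errors can turn a polynomial rate into a logarithmic one, and we find the exact rate in two problems. The signal is real valued with Laplace transform of order at most $\rho\geq1$, and the errors are centred with bounded variance. First, for two measurements and Sobolev regularity $\beta$, we consider the noises that attenuate each frequency at most polynomially. The minimax quadratic risk for the density is of order $(\log n)^{-2\beta/\rho}$. The lower bound holds even if one error is ordinary smooth and the other is known and sufficiently smooth. It also holds for identically distributed symmetric errors. Second, for $p$ measurements whose errors may have different distributions, the minimax regret for the posterior mean is of order $(\log\log n)^{2-2/\rho}(\log\log n/\log n)^{\alpha/\rho}$, where $\alpha$ is the sum of the $L_1$ regularities of the signal and of the $p$ errors. In both problems the rate is polynomial when the noise is known.
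\end{abstract}

\section{Introduction}

In density deconvolution, a signal $X$ is seen only through its sum with an independent error. When the distribution of the error is known, the difficulty is governed by its characteristic function. Over Sobolev or H\"older classes, the rates are polynomial if this function decays like a power (ordinary smooth errors) and logarithmic if it decays exponentially, see \cite{CH88}, \cite{Fan91}. The cost of not knowing this distribution has been quantified when a sample of pure noise is available \cite{Neu97}, \cite{Joh09}, and when only a scale parameter is unknown \cite{BM05}.

We study this cost in the repeated measurements model, where one observes $n$ independent copies of
\begin{equation}\label{eq:model}
Y=(Y^{(1)},\dots,Y^{(p)}),\qquad Y^{(j)}=X+\varepsilon^{(j)},
\end{equation}
and $X,\varepsilon^{(1)},\dots,\varepsilon^{(p)}$ are independent. Identifiability goes back to Kotlarski \cite{Kot67}, with extensions in \cite{Neu07}, \cite{EW12}, \cite{GG21}. When no characteristic function vanishes and all the errors are ordinary smooth, polynomial rates are obtained, under further conditions, in \cite{LV98}, \cite{DHM08}, \cite{CK15}.

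Building on \cite{GLL22}, Capitao-Miniconi, Gassiat and Leh\'ericy \cite{CGL24} treat errors that may have different distributions and arbitrary zero sets, for signals whose Laplace transform has order at most $\rho$. They estimate a density of regularity $\beta$ at the rate $(\log\log n/\log n)^{2\beta/\rho}$, prove that this is minimax for $\rho=1$, and ask whether their procedure can be tuned to take advantage of ordinary smooth noise. Their lower bound uses one fixed noise distribution, with compactly supported characteristic function. It applies equally when the noise is known, so it does not measure what is lost by not knowing it.

The purpose of this paper is to show that the loss can be the whole gap between polynomial and logarithmic rates. We work with real signals, any $\rho\geq1$, and centred errors with bounded variance. The lower bounds require the radius of the regularity class to be large enough. We obtain the following results.
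\begin{itemize}
\item For $p=2$, we consider the noises that attenuate the frequency $s$ of the signal by at most a power $|s|^{\gamma}$. If such a noise is known, the rate $n^{-2\beta/(2\beta+2\gamma+1)}$ is attainable. If it is unknown, the minimax rate is $(\log n)^{-2\beta/\rho}$, see Theorems \ref{thm:densup} and \ref{thm:denslow}. On this class, the rate of \cite{CGL24} can thus be improved by removing the $\log\log n$, and no further.
\item The lower bound already holds on two small families. In the first, one error is ordinary smooth and almost known, and the other is known and very smooth. An example for $\rho\leq2$ is a nearly Laplace error paired with a Gaussian one. In the second family, the errors are symmetric and identically distributed.
\item For any $p\geq2$, we consider the recovery of the value of $X$ from its measurements. Suppose that the signal and the errors have densities with regularities $\alpha_0,\alpha_1,\dots,\alpha_p$ in $L_1$, the errors being allowed to have different distributions. Theorems \ref{thm:regup} and \ref{thm:reglow} show that the minimax regret with respect to the posterior mean is of order
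\[
(\log\log n)^{2-2/\rho}\Big(\frac{\log\log n}{\log n}\Big)^{(\alpha_0+\alpha_1+\dots+\alpha_p)/\rho}.
\]
The regret becomes polynomially small as soon as one of the error distributions is known.
\end{itemize}
The scope of these results is discussed in Section \ref{sec:discussion}. All the proofs are gathered in Section \ref{sec:proofs}.

\section{Setting}

Let $Y_1,\dots,Y_n$ be independent observations from \eqref{eq:model}, with $p\geq2$ fixed. The parameter is $\theta=(f,Q_1,\dots,Q_p)$, where $f$ is the density of $X$ on $\Rbb$ and $Q_j$ is the distribution of $\varepsilon^{(j)}$. We write $\Fcal\mu(t)=\int e^{it\cdot x}d\mu(x)$, $\Phi_0=\Fcal f$ and $\Phi_j=\Fcal Q_j$. The characteristic function of $Y$ is
\[
\Psi(t)=\prod_{j=0}^p\Phi_j(t_j),\qquad t=(t_1,\dots,t_p),\quad t_0:=t_1+\dots+t_p.
\]
Quantities attached to a second parameter $\tilde\theta$ carry a tilde.

Fix $E,S>0$ and $\rho\geq1$, and set $\kappa=1-1/\rho$. The assumptions are the following.
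\begin{itemize}
\item[\textbf{(H1)}] The variables $X,\varepsilon^{(1)},\dots,\varepsilon^{(p)}$ are independent. Each $\varepsilon^{(j)}$ is centred, with variance at most $E$.
\item[\textbf{(H2)}] $[f]:=\sup_{r=1,2,\dots}\,r^{-\kappa}\big(\int|x|^rf(x)dx\big)^{1/r}\leq S$.
\end{itemize}
Centring removes the translation ambiguity. Assumption (H2) says that $|X|\leq S$ when $\rho=1$, and that $X$ is sub-Gaussian when $\rho=2$. Up to the value of $S$, it is the condition $\Phi_0\in\Upsilon_{\rho,S}$ of \cite{CGL24}, which reads $|\Ebb X^r|\leq r!\,S^rr^{-r/\rho}$ for all $r\geq1$. Indeed, that condition follows from $[f]\leq S/e$ and implies $[f]\leq2S$.

We have $[f*g]\leq[f]+[g]$. Markov's inequality and the power series of $\Phi_0$ give, under (H2),
\begin{equation}\label{eq:tail}
\Pbb(|X|>x)\leq\big([f]\,r^\kappa/x\big)^r\quad(r=1,2,\dots),\qquad|\Phi_0(z)|\leq e^{C(1+|z|^\rho)}\quad(z\in\mathbb C).
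\end{equation}
Here and below, $C$ and $c$ are positive constants which depend only on the quantities defining the classes, and which may change from line to line.

We fix an even Schwartz function $K$ such that $0\leq\Fcal K\leq1$, $\Fcal K=1$ on $[-1,1]$ and $\Fcal K=0$ outside $(-2,2)$. For $b>0$ we write $K_b(x)=bK(bx)$. Finally, $\sinc x=(\sin x)/x$.

\section{Estimation procedure}

A minimum distance estimator suffices for all our upper bounds. Let $\Theta$ be a nonempty set of parameters satisfying (H1) and (H2). Let $\widehat\Psi_n$ be the empirical characteristic function of the observations, and let $\|\cdot\|_{(n)}$ be the supremum norm on $[-n,n]^p$. Choose a sequence in $\Theta$ whose characteristic functions are dense in $\{\Psi_\theta:\theta\in\Theta\}$ for this norm. Define $\widehat\theta_n$ as the first term $\theta'$ of the sequence such that
\[
\|\Psi_{\theta'}-\widehat\Psi_n\|_{(n)}\leq2n^{-1/4},
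\]
or as the first term of the sequence if there is none. We denote by $\widehat f_n$ the signal density of $\widehat\theta_n$.

\begin{proposition}\label{prop:md}
For every $\theta\in\Theta$, with probability at least $1-C/n$,
\[
\|\Psi_{\widehat\theta_n}-\Psi_\theta\|_{(n)}\leq3n^{-1/4}.
\]
\end{proposition}
This standard fact is proved in Section \ref{proof:md}. It reduces the upper bounds to deterministic stability estimates.

\section{Rates of convergence for the density}

In this section $p=2$. For $\beta,L>0$, let $\Scal(\rho,S,\beta,L)$ be the set of densities satisfying (H2) and $\int|\Phi_0(t)|^2(1+t^2)^\beta dt\leq L$. For $\gamma\geq0$ and $c_0\in(0,1)$, let $\Qcal(\gamma,c_0,E)$ be the set of pairs $(Q_1,Q_2)$ satisfying (H1) and
\begin{itemize}
\item[\textbf{(H3)}] $\displaystyle\max_{|t|\leq2|s|}|\Phi_1(t)\Phi_2(s-t)|\geq c_0(1+|s|)^{-\gamma}$ for all $s\in\Rbb$.
\end{itemize}
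Taking $t=s$ shows that (H3) holds whenever $|\Phi_1(s)|\geq c_0(1+|s|)^{-\gamma}$, whatever the second error is.

Under (H3) the problem with known noise is easy. If $t(s)$ is the smallest maximizer in (H3), then $\widehat\Psi_n(t(s),s-t(s))/\{\Phi_1(t(s))\Phi_2(s-t(s))\}$ is an unbiased estimator of $\Phi_0(s)$, with variance at most $C(1+|s|)^{2\gamma}/n$. Fourier inversion over $|s|\leq n^{1/(2\beta+2\gamma+1)}$ then gives an integrated quadratic risk
\begin{equation}\label{eq:known}
O\big(n^{-2\beta/(2\beta+2\gamma+1)}\big).
\end{equation}

\subsection{Upper bound}

The first step is a stability estimate for the characteristic function of the signal.

\begin{proposition}\label{prop:stab1}
There exists $c>0$ such that the following holds for all small enough $\delta>0$, with $H=c(\log(1/\delta))^{1/\rho}$. If $\theta$ and $\tilde\theta$ satisfy \textup{(H1)--(H3)} and $|\Psi-\tilde\Psi|\leq\delta$ on $[-4H,4H]^2$, then $|\Phi_0-\tilde\Phi_0|\leq e^{-H}$ on $[-H,H]$.
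\end{proposition}

\begin{theorem}\label{thm:densup}
Let $\Theta=\Scal(\rho,S,\beta,L)\times\Qcal(\gamma,c_0,E)$. There exists $C>0$ such that for all large enough $n$,
\[
\sup_{\theta\in\Theta}\Ebb_\theta\|\widehat f_n-f\|_2^2\leq C(\log n)^{-2\beta/\rho}.
\]
\end{theorem}
Both statements are proved in Section \ref{proof:densup}. No assumption is made on the zeros of $\Phi_0$.

\subsection{Lower bound}

The next theorem shows that the gap between Theorem \ref{thm:densup} and \eqref{eq:known} is real.

\begin{theorem}\label{thm:denslow}
Let $\rho\geq1$ and $S,\beta>0$. Let $\Qcal$ be one of the following sets of pairs $(Q_1,Q_2)$.
\begin{itemize}
\item[(a)] Fix $\lambda\in(0,1/2)$ and two centred distributions $Q_1^\circ,Q_2^\circ$ with finite variance, such that $|\Fcal Q_2^\circ(t)|\leq C_2\exp(-c_2|t|^\rho)$ for some $C_2,c_2>0$ and all $t$. The set $\Qcal$ consists of the pairs
\[
Q_1=Q_1^\circ*\big((1-\lambda)\delta_0+\lambda J\big),\qquad Q_2=Q_2^\circ,
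\]
where $J$ is a symmetric distribution with variance at most $1$.
\item[(b)] Fix $E>0$. The set $\Qcal$ consists of the pairs $(Q,Q)\in\Qcal(0,c_\star,E)$ with $Q$ symmetric, where $c_\star\in(0,1)$ is the absolute constant defined in \eqref{eq:cstar}.
\end{itemize}
There exists $L_0=L_0(S,\beta)$ such that for $L\geq L_0$, for some $c>0$ and all large enough $n$,
\[
\inf_{\widehat f}\ \sup_{\theta\in\Scal(\rho,S,\beta,L)\times\Qcal}\Ebb_\theta\|\widehat f-f\|_2^2\geq c(\log n)^{-2\beta/\rho},
\]
where the infimum runs over all estimators based on $Y_1,\dots,Y_n$.
\end{theorem}
Theorem \ref{thm:denslow} is proved in Section \ref{proof:denslow}.

In (a) we have $|\Phi_1/\Fcal Q_1^\circ-1|\leq2\lambda$ wherever the ratio is defined. Take $Q_1^\circ=\delta_0$, $\lambda$ small, and $Q_2^\circ$ with small variance and compactly supported characteristic function. Then $\Qcal\subset\Qcal(\gamma,c_0,E)$. Hence \emph{the rate of Theorem \ref{thm:densup} is minimax for all $\rho\geq1$, $\gamma\geq0$, $c_0\in(0,1)$, $E>0$ and $L\geq L_0$}. In this example the first measurement is exact with probability at least $1-\lambda$. Here, as in (b), the known-noise rate \eqref{eq:known} is the rate $n^{-2\beta/(2\beta+1)}$ of density estimation without any noise.

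For $\rho\leq2$, one may also take $Q_1^\circ$ Laplace and $Q_2^\circ$ Gaussian. Then $\Phi_2$ is known, $\Phi_1$ is known up to an arbitrarily small relative error, and both are positive everywhere. The rate is nevertheless logarithmic, against $n^{-2\beta/(2\beta+5)}$ for known noise. So if only one error is ordinary smooth, no tuning of the procedure of \cite{CGL24}, and no other procedure, can guarantee a gain of more than a power of $\log\log n$.

Moving a factor from the characteristic function of the noise to that of the signal is the idea behind the lower bounds of \cite{Neu97} and \cite{Joh09}. With repeated measurements such a move is normally detected, by Kotlarski's identity. We hide it behind a band of frequencies on which $\Phi_0$ is smaller than a power of $1/n$. Under (H2), such a band can occur at frequencies of order $(\log n)^{1/\rho}$. The error distributions we use are variants of the classical examples of distinct characteristic functions that agree on an interval, see \cite[Chapters XV and XIX]{Fel71}.

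\section{Rates of convergence for the posterior mean}

We now take any $p\geq2$ and drop (H3). The goal is to predict the signal $X$ of a new unit from its measurements $Y$, using $Y_1,\dots,Y_n$ as training data. This is the empirical Bayes problem of \cite{Rob56}. The best predictor is $m(y)=\Ebb_\theta[X\mid Y=y]$, and the regret of an estimator $\widehat m$ is
\[
\Reg_\theta(\widehat m)=\Ebb_\theta(\widehat m(Y)-X)^2-\Ebb_\theta(m(Y)-X)^2=\Ebb_\theta(\widehat m(Y)-m(Y))^2.
\]

For $a,L>0$, let $\Ncal(a,L)$ be the set of densities $g$ such that $\|g-K_b*g\|_1\leq Lb^{-a}$ for all $b\geq1$. These are the densities in a ball of the Nikol'skii space $B^a_{1,\infty}$. Given $\alpha_0,\dots,\alpha_p>0$, let $\Theta_p$ be the set of parameters satisfying (H1) and (H2) such that $f\in\Ncal(\alpha_0,L)$ and each $Q_j$ has a density $g_j\in\Ncal(\alpha_j,L)$. Set
\[
\alpha=\alpha_0+\alpha_1+\dots+\alpha_p,\qquad r_n=(\log\log n)^{2\kappa}\Big(\frac{\log\log n}{\log n}\Big)^{\alpha/\rho}.
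\]

\subsection{Upper bound}

This time we need a stability estimate for all the factors of $\Psi$.

\begin{proposition}\label{prop:stab2}
There exists $c>0$ such that the following holds for all small enough $\delta>0$, with $H=c\big(\log(1/\delta)/\log\log(1/\delta)\big)^{1/\rho}$. If $\theta$ and $\tilde\theta$ satisfy \textup{(H1)}, \textup{(H2)} and $|\Psi-\tilde\Psi|\leq\delta$ on $\Rbb^p$, then
\[
\max_{0\leq j\leq p}\ \sup_{|t|\leq H-1}|\Phi_j(t)-\tilde\Phi_j(t)|\leq2e^{-H}.
\]
\end{proposition}

For $R>0$, let $\widehat m_{n,R}$ be the posterior mean under $\widehat\theta_n$, projected on $[-R,R]$. By convention, a posterior mean is $0$ where the density of $Y$ vanishes.

\begin{theorem}\label{thm:regup}
There exist $C,c>0$ such that the following holds for all large enough $n$.
\begin{itemize}
\item[(i)] With $\Theta=\Theta_p$ and $R=1+eS\lceil2\alpha\log\log n\rceil^\kappa$, we have $\sup_{\theta\in\Theta}\Reg_\theta(\widehat m_{n,R})\leq Cr_n$.
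\item[(ii)] Let $\Theta$ be the subset of $\Theta_p$ on which $g_1$ equals a given density, and let $R=1+eS\lceil\log n\rceil^\kappa$. Then $\sup_{\theta\in\Theta}\Reg_\theta(\widehat m_{n,R})\leq Cn^{-c}$.
\end{itemize}
\end{theorem}
The proofs are in Sections \ref{proof:stab2} and \ref{proof:regup}. The regularities add up for the following reason. At a frequency $t$, the numerator of the posterior mean is determined by $\Psi$ and by any single factor $\Phi_j$ near $t_j$. Information is therefore lost only where $t_0,t_1,\dots,t_p$ are all large.

\subsection{Lower bound}

\begin{theorem}\label{thm:reglow}
Let $p\geq2$, $\rho\geq1$ and $S,E,\alpha_0,\dots,\alpha_p>0$. There exist $L_0,c>0$ such that for $L\geq L_0$ and all large enough $n$,
\[
\inf_{\widehat m}\ \sup_{\theta\in\Theta_p}\Reg_\theta(\widehat m)\geq c\,r_n,
\]
where the infimum runs over all estimators based on $Y_1,\dots,Y_n$.
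\end{theorem}
Theorem \ref{thm:reglow} is proved in Section \ref{proof:reglow}.

Earlier results point the other way. With known Gaussian noise, the regret is $1/n$ up to logarithmic factors for light-tailed signals \cite{JZ09}, \cite{PW21}, although the density and the posterior quantiles \cite{Xie26} can only be estimated at logarithmic rates. With unknown noise, the posterior mean given $p-1$ measurements is the regression function of the remaining measurement on them \cite{Kru67}. This is used in \cite{ISSM21} to compete with the Bayes rule based on $p-1$ replicates. Theorem \ref{thm:reglow} shows that, in the generality of \cite{CGL24}, competing with the Bayes rule based on all $p$ measurements is severely ill-posed. We are not aware of an earlier logarithmic lower bound for this problem.

\section{Discussion and perspectives}\label{sec:discussion}

Light tails make the repeated measurements model identifiable for every noise with independent coordinates. Our results show that they do not make the unknown noise harmless. For both the density and the posterior mean, there are natural classes on which the rate is polynomial with known noise and exactly logarithmic without.

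The lower bounds have a precise scope. Theorem \ref{thm:denslow} does not cover classes in which \emph{both} characteristic functions of the errors are bounded below by a power. It therefore does not contradict \cite{CK15}, and it does not exclude an improvement of the procedure of \cite{CGL24} on such classes. Theorem \ref{thm:reglow} uses errors with different distributions, and makes no claim about identically distributed ones.

Two questions are not addressed here.
\begin{itemize}
\item Our estimator uses the constants of the class and is not meant to be computed. Can the same rates be reached by an adaptive and practical procedure?
\item The proof of Proposition \ref{prop:stab1} relies on the minimum modulus of functions of one complex variable. What is its analogue for multivariate signals?
\end{itemize}

\section{Proofs}\label{sec:proofs}

We identify integrable functions with measures, and write $\|\cdot\|_1$ for the total variation norm. For finite complex measures $\mu_0,\dots,\mu_p$, let $T(\mu_0,\dots,\mu_p)$ be the image of their product under $(x_0,\dots,x_p)\mapsto(x_0+x_1,\dots,x_0+x_p)$. For functions,
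\[
T(\mu_0,\dots,\mu_p)(y)=\int\mu_0(x)\prod_{j=1}^p\mu_j(y_j-x)\,dx.
\]
The map $T$ is multilinear, the distribution of $Y$ is $T(f,Q_1,\dots,Q_p)$, and
\begin{equation}\label{eq:T}
\|T(\mu_0,\dots,\mu_p)\|_1\leq\prod_{j=0}^p\|\mu_j\|_1,\qquad\Fcal T(\mu_0,\dots,\mu_p)(t)=\prod_{j=0}^p\Fcal\mu_j(t_j).
\end{equation}
Under (H1) and (H2), the derivatives of order at most two of $\Psi$ and of the $\Phi_j$ are bounded by $C$ at real points. We often use the following consequence of Taylor's formula with step $\sqrt\delta$:
\begin{equation}\label{eq:landau}
|F|\leq\delta\leq1\text{ and }|F''|\leq C\text{ on }[x,x+1]\quad\Longrightarrow\quad|F'(x)|\leq(2+C)\sqrt\delta.
\end{equation}

\subsection{Preliminary lemmas}

The first two lemmas are classical, and we prove the versions we need. Polynomial extrapolation is used for deconvolution in \cite{Mei07}, \cite{GLL22}; see also \cite{BDM18}. For minimum modulus estimates, see \cite{Lev96}.

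\begin{lemma}\label{lem:extra}
Let $F$ be entire, let $I\subset[-H,H]$ be a closed interval of length $|I|>0$, and let $k\geq1$ be an integer. Then
\[
\sup_{|z|\leq2H}|F(z)|\leq\Big(\frac{17H}{|I|}\Big)^k\sup_I|F|+e^{-k}\sup_{|z|\leq10H}|F(z)|.
\]
\end{lemma}
\begin{proof}
Interpolate $F$ at $k+1$ equally spaced points of $I$, including the endpoints. For $|z|\leq2H$, the sum of the moduli of the Lagrange basis polynomials is at most
\[
\Big(\frac{3Hk}{|I|}\Big)^k\sum_{l=0}^k\frac1{l!(k-l)!}\leq\Big(\frac{6eH}{|I|}\Big)^k.
\]
By Hermite's contour formula on the circle of radius $10H$, the interpolation error at $z$ is at most $\frac{10}8(3H/9H)^{k+1}\sup_{|z|\leq10H}|F|$.
\end{proof}

\begin{lemma}\label{lem:minmod}
Let $G$ be entire, with $G(0)=1$ and $|G|\leq e^M$ on $|z|\leq8H$. There is a circle centred at $0$ with radius in $[H,2H]$, and a segment joining $0$ to this circle, on both of which $|G|\geq e^{-7M}$.
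\end{lemma}
\begin{proof}
Let $z_1,\dots,z_d$ be the zeros of $G$ in $|z|\leq4H$, with multiplicity. Jensen's formula gives $d\leq M/\log2$. Write $G=PG_1$ with $P(z)=\prod_l(1-z/z_l)$. Since $|P|\geq1$ on $|z|=8H$, we have $|G_1|\leq e^M$ on $|z|\leq8H$. Harnack's inequality for $M-\log|G_1|$ on $|z|<4H$ gives $|G_1|\geq e^{-2M}$ on $|z|\leq2H$.

On the ray of argument $\vartheta$, $|1-z/z_l|\geq|\sin(\vartheta-\arg z_l)|$. The logarithm of this bound has mean $-\log2$ in $\vartheta$, so $|P|\geq2^{-d}$ on some ray. On the circle of radius $r$, $|1-z/z_l|\geq|r-|z_l||/(4H)$. The logarithm of this bound has mean at least $-\log(8e)$ over $r\in[H,2H]$, so $|P|\geq(8e)^{-d}$ on some such circle. Finally, $2+\log(8e)/\log2<7$.
\end{proof}

Both lower bounds rest on the next lemma. It provides a \emph{nonnegative} light-tailed function whose Fourier transform has zeros of high order on a lattice. For $\rho\leq2$ a B-spline would do, but for $\rho>2$ its variance is too large. We use instead a maximally flat filter, of the kind familiar from wavelet theory \cite{Dau92}, and then restore positivity.

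\begin{lemma}\label{lem:kernel}
Let $\rho\geq1$. There exists $C_\rho$ such that, for every large enough integer $k$ and every $h>0$, there is a probability density $v$ with
\[
[v]\leq C_\rho\frac{k^{1/\rho}}h,\qquad|\Fcal v(t)|\leq4\big(2\sinc(\pi t/h)\big)^{2k}\quad\text{for all }t\in\Rbb.
\]
\end{lemma}
\begin{proof}
We first find a continuous density $w$ and a constant $C_0\geq1$, independent of $k$, such that
\begin{equation}\label{eq:w}
[w]\leq1,\qquad|\Fcal w(t)|\leq(t_\star/|t|)^{2k+2},\qquad t_\star:=C_0k^{1/\rho}.
\end{equation}
For $\rho=1$, take the density of the mean of $2k+2$ independent uniform variables on $[-1,1]$. For $\rho>1$, we use the nontriviality of the Gelfand--Shilov spaces \cite[Chapter IV, \S8]{GS68}: for $\kappa\in(0,1)$, there is a nonzero smooth function $\phi$ with
\[
\sup_x|x^r\phi^{(l)}(x)|\leq C^{1+r+l}\,r^{\kappa r}\,l^{(1-\kappa)l}\quad\text{for all integers }r,l\geq0.
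\]
The density $w=|\phi|^2/\|\phi\|_2^2$ has $[w]<\infty$. By Leibniz's rule, $\|w^{(l)}\|_1\leq C^ll^{l/\rho}$ for $l\geq1$. Taking $l=2k+2$, after a fixed dilation of $w$, gives \eqref{eq:w}.

By dilation, it suffices to prove the lemma for $h=12t_\star$. Let $\Delta$ be the triangular density on $[-2\pi/h,2\pi/h]$, so that $\Fcal\Delta(t)=\sinc^2(\pi t/h)$. Set
\[
\mu=\sum_{l=k}^{2k}\binom{2k}l\Delta^{*l}*(\delta_0-\Delta)^{*(2k-l)}.
\]
This is a real function with integral $1$. It is bounded by $9^kh$, and is supported in $[-2k^\kappa,2k^\kappa]$ because $4\pi k/h\leq2k^\kappa$. Its Fourier transform is a binomial tail probability with parameter $\Fcal\Delta(t)$. Since $1-\sinc^2x\leq x^2/3$, we get
\[
0\leq\Fcal\mu\leq4^k(\Fcal\Delta)^k,\qquad0\leq1-\Fcal\mu(t)\leq4^k(1-\Fcal\Delta(t))^k\leq(4t/h)^{2k}.
\]
By \eqref{eq:w} and Fourier inversion, $\|w*\mu-w\|_\infty\leq4t_\star9^{-k}$. Let $w_0$ be the restriction of $w$ to $[-27k^\kappa,27k^\kappa]$. By \eqref{eq:tail}, $\|w-w_0\|_1\leq27^{-k}$. Thus, for large $k$,
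\[
\|w_0*\mu-w\|_\infty\leq4t_\star9^{-k}+3^{-k}h\leq e^{-k}.
\]
The function $\chi=\mathbf 1_{[-30k^\kappa,30k^\kappa]}*\Delta^{*k}$ takes values in $[0,1]$, equals $1$ on the support of $w_0*\mu$, and vanishes for $|x|>31k^\kappa$. Therefore $v_0=w_0*\mu+e^{-k}\chi$ satisfies, for large $k$,
\[
0\leq v_0\leq w+2e^{-k}\chi,\qquad\int v_0\geq\frac12,\qquad|\Fcal v_0|\leq2\cdot4^k(\Fcal\Delta)^k.
\]
Since $e^{-k}k^{\kappa(r+1)}\leq(r+1)^{\kappa(r+1)}$, for every integer $r\geq1$ we have
\[
\int|x|^rv_0(x)dx\leq r^{\kappa r}+4e^{-k}(31k^\kappa)^{r+1}\leq C^rr^{\kappa r}.
\]
The density $v=v_0/\int v_0$ has the required properties.
\end{proof}

\subsection{Proof of Proposition \ref{prop:md}}\label{proof:md}

Consider the grid of mesh $1/n$ in $[-n,n]^p$. By Hoeffding's inequality, $|\widehat\Psi_n-\Psi_\theta|\leq n^{-1/4}/2$ on the grid, except with probability $4(2n^2+1)^pe^{-\sqrt n/32}$. For the supremum norm on $\Rbb^p$, the Lipschitz constant of $\widehat\Psi_n-\Psi_\theta$ is at most $\sum_j(n^{-1}\sum_l|Y_l^{(j)}|+\Ebb|Y^{(j)}|)$. This variable has a bounded second moment, so it is at most $\sqrt n$ except with probability $C/n$. Outside these two events, $\|\widehat\Psi_n-\Psi_\theta\|_{(n)}\leq n^{-1/4}$ for $n\geq16$. Some term of the dense sequence is then within $2n^{-1/4}$ of $\widehat\Psi_n$, and the triangle inequality concludes.

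\subsection{Proof of Proposition \ref{prop:stab1} and Theorem \ref{thm:densup}}\label{proof:densup}

Write $\Phi=\Phi_0$ and $\tilde\Phi=\tilde\Phi_0$, and consider the entire function
\[
W=\Phi^2\big(\tilde\Phi\tilde\Phi''-(\tilde\Phi')^2\big)-\tilde\Phi^2\big(\Phi\Phi''-(\Phi')^2\big).
\]
Away from the zeros of $\Phi\tilde\Phi$, it equals $(\Phi\tilde\Phi)^2(\log(\tilde\Phi/\Phi))''$.

\medskip\noindent\emph{Step 1: $W$ is small on $[-H,H]$.} Fix $|s|\leq H$, let $t$ be a maximizer in (H3) for $\theta$, and let $\tau=\delta^{1/4}$. Put
\[
A=\Phi(s)^2,\quad B=\Phi(s+\tau)\Phi(s-\tau),\quad V=\Phi_1(t)\Phi_1(t+\tau)\Phi_2(s-t)\Phi_2(s-t-\tau),
\]
and define $\tilde A,\tilde B,\tilde V$ with the same $s,t,\tau$. Since $\Phi_1$ and $\Phi_2$ are Lipschitz, $|V|\geq\frac14c_0^2(1+H)^{-2\gamma}$ for small $\delta$. Moreover,
\[
VA=\Psi(t,s-t)\Psi(t+\tau,s-t-\tau),\qquad VB=\Psi(t+\tau,s-t)\Psi(t,s-t-\tau).
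\]
It follows that
\[
|V|\,|A\tilde B-B\tilde A|=\big|(VA-\tilde V\tilde A)\tilde B-(VB-\tilde V\tilde B)\tilde A\big|\leq4\delta.
\]
As a function of $\tau$, $B$ is even and has a bounded fourth derivative, by (H2). So $A\tilde B-B\tilde A=\tau^2W(s)+O(\tau^4)$, uniformly in $s$. Hence $|W(s)|\leq C(1+H)^{2\gamma}\sqrt\delta\leq\delta^{1/3}$ for small $\delta$.

\medskip\noindent\emph{Step 2: $W$ is small on a disc.} By \eqref{eq:tail} and Cauchy's inequalities, there is $C_1\geq1$ such that, for $H\geq1$ and $M=C_1H^\rho$, the functions $\Phi$, $\Phi\tilde\Phi$ and $W$ are bounded by $e^M$ on $|z|\leq10H$. Apply Lemma \ref{lem:extra} with $I=[-H,H]$ and $k=\lceil20M\rceil$. If the constant $c$ in the definition of $H$ is small enough,
\[
\sup_{|z|\leq2H}|W(z)|\leq9^k\delta^{1/3}+e^{-19M}\leq2e^{-19M}.
\]

\medskip\noindent\emph{Step 3: integration around the zeros.} Apply Lemma \ref{lem:minmod} to $G=\Phi\tilde\Phi$. Each point of the resulting circle is joined to $0$ by a path of length at most $9H$ on which $|G|\geq e^{-7M}$. Along this path, let $\Lambda$ be the continuation of $\log(\tilde\Phi/\Phi)$ with $\Lambda(0)=0$. Then $|\Lambda''|=|W|/|G|^2\leq2e^{-5M}$. Since the errors are centred, $\Lambda'(0)=\partial_1(\tilde\Psi-\Psi)(0,0)$. By \eqref{eq:landau}, $|\Lambda'(0)|\leq C\sqrt\delta\leq e^{-5M}$. Integrating twice gives $|\Lambda|\leq CH^2e^{-5M}$ on the path. On the circle, for small $\delta$, we thus have
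\[
|\tilde\Phi-\Phi|=|\Phi|\,|e^\Lambda-1|\leq CH^2e^{-4M}\leq e^{-H}.
\]
The maximum principle extends this bound to $[-H,H]$, which proves Proposition \ref{prop:stab1}.

\medskip
For Theorem \ref{thm:densup}, take $\delta=3n^{-1/4}$. On the event of Proposition \ref{prop:md}, Plancherel's identity gives
\[
2\pi\|\widehat f_n-f\|_2^2\leq2He^{-2H}+4LH^{-2\beta}\leq C(\log n)^{-2\beta/\rho}.
\]
The loss is always at most $4L$, so the complementary event contributes $O(1/n)$.

\subsection{Proof of Theorem \ref{thm:denslow}}\label{proof:denslow}

We use Le Cam's two-point method. It suffices to find two parameters in the class, with signal densities $f_\pm$ and distributions $P_\pm$ for $Y$, such that
\begin{equation}\label{eq:twopoint}
\|f_+-f_-\|_2^2\geq c(\log n)^{-2\beta/\rho},\qquad\|P_+-P_-\|_1\leq Cn^{-2}.
\end{equation}

\noindent\emph{The signals.} Let $k=\lceil5\log n\rceil$, $h=Ak^{1/\rho}$ and $\omega=12h$, where $A\geq\max(1,4C_\rho/S)$ is a constant. Let $v$ be given by Lemma \ref{lem:kernel}, and let $u$ be a fixed smooth density supported in $[-S/4,S/4]$. Set $\varphi=u*v$, so that $[\varphi]\leq S/2$. For numbers $|\eta_\pm|\leq h^{-\beta}$ chosen below, define
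\[
f_\pm(x)=\varphi(x)(1+\eta_\pm\cos\omega x).
\]
These are densities, because $\Fcal\varphi$ vanishes on $h\Zbb\setminus\{0\}$. Since $f_\pm\leq2\varphi$, we have $[f_\pm]\leq S$. Since $|\Fcal\varphi|\leq|\Fcal u|$ and $|\eta_\pm|\omega^\beta\leq12^\beta$, their Sobolev integrals are bounded by some $L_0(S,\beta)$.

Next, $\int\varphi(x)\cos^2(\omega x)dx=1/2$ and $\int_{|x|>2S}\varphi\leq1/4$. Thus $\int_{-2S}^{2S}\varphi(x)|\cos\omega x|dx\geq1/4$, and by the Cauchy--Schwarz inequality
\[
\|f_+-f_-\|_2^2\geq(\eta_+-\eta_-)^2/(64S).
\]
In both cases below $|\eta_+-\eta_-|\geq ch^{-\beta}$, which gives the first part of \eqref{eq:twopoint}.

Let $\varphi^\flat=K_h*\varphi$ and $f_\pm^\flat(x)=\varphi^\flat(x)(1+\eta_\pm\cos\omega x)$. The function $\Fcal\varphi^\flat$ is supported in $[-2h,2h]$. For $|t|\geq h$ we have $|\Fcal v(t)|\leq4\cdot2^{-k}$, so $\|\varphi-\varphi^\flat\|_2\leq Cn^{-3}$. The inequality
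\begin{equation}\label{eq:L2L1}
\|G\|_1\leq\sqrt{2n}\,\|G\|_2+n^{-2}\int x^2|G(x)|dx
\end{equation}
then gives $\|f_\pm-f_\pm^\flat\|_1\leq2\|\varphi-\varphi^\flat\|_1\leq Cn^{-2}$.

\medskip\noindent\emph{An auxiliary density.} Let $z$ be the density proportional to $\sum_{l=-1}^1\sinc^4((x+l)/2)$, and let $z_b(x)=bz(bx)$. It is even, and $c(1+|x|)^{-4}\leq z(x)\leq C(1+|x|)^{-4}$. Up to a positive factor, $\Fcal z(t)$ is the product of $1+2\cos t$ and of the fourth convolution power of $\mathbf 1_{[-1/2,1/2]}$. So $\Fcal z$ is positive on $(-2,2)$ and vanishes elsewhere. We set
\begin{equation}\label{eq:cstar}
c_\star=\min_{|t|\leq3/2}\Fcal z(t)^2.
\end{equation}

\noindent\emph{Case (a).} Choose $c_1\in(0,1]$ with $c_1|K|\leq z$, and define
\[
J_-=z_{4h},\qquad J_+=z_{4h}+c_1(\delta_0-K_{4h}).
\]
These are symmetric probability measures with variance $O(h^{-2})$. Let $Q_{1,\pm}=Q_1^\circ*((1-\lambda)\delta_0+\lambda J_\pm)$ and $\Gamma_\pm=1-\lambda+\lambda\Fcal J_\pm$. Then $\Gamma_+=\Gamma_-$ on $[-4h,4h]$. For $|t|\geq8h$ we have $\Gamma_\pm(t)=a_\pm$, where $a_-=1-\lambda$ and $a_+=1-\lambda+\lambda c_1$. Take $\eta_\pm=a_\mp h^{-\beta}$, so that $\eta_+a_+=\eta_-a_-$.

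The distribution $Q_2^\circ$ has a density $g_2$. Let $g_2^\flat=K_h*g_2$. If $A$ is large enough, the decay of $\Fcal Q_2^\circ$ gives $\|g_2-g_2^\flat\|_2\leq Cn^{-3}$, and \eqref{eq:L2L1} gives $\|g_2-g_2^\flat\|_1\leq Cn^{-2}$. The Fourier transform of $T(f_\pm^\flat,Q_{1,\pm},g_2^\flat)$ is
\[
\Fcal Q_1^\circ(t_1)\,\Fcal g_2^\flat(t_2)\Big[\Gamma_\pm(t_1)\Fcal\varphi^\flat(t_0)+\frac{\eta_\pm\Gamma_\pm(t_1)}2\big(\Fcal\varphi^\flat(t_0-\omega)+\Fcal\varphi^\flat(t_0+\omega)\big)\Big].
\]
It vanishes unless $|t_2|\leq2h$. For such $t_2$, the first term in the bracket vanishes unless $|t_1|\leq4h$, and the second vanishes unless $|t_1|\geq8h$. So neither term depends on the sign. The two signed measures are therefore equal, and \eqref{eq:T} gives the second part of \eqref{eq:twopoint}.

\medskip\noindent\emph{Case (b).} Take $\eta_\pm=\pm h^{-\beta}$. Let $\Lambda_+=\frac{2\pi}\omega\Zbb$ and $\Lambda_-=\frac{2\pi}\omega(\Zbb+\frac12)$, and define
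\[
Q_\pm=\frac{2\pi}\omega\sum_{x\in\Lambda_\pm}z_{2h}(x)\,\delta_x.
\]
By Poisson's summation formula,
\[
\Fcal Q_\pm(t)=\sum_{l\in\Zbb}(\pm1)^l\,\Fcal z\Big(\frac{t-l\omega}{2h}\Big),
\]
and the terms of this sum have disjoint supports. So $Q_\pm$ are probability measures. They are symmetric, with variance $O(h^{-2})$.

To check (H3), let $l\omega$ be a multiple of $\omega$ nearest to $s$, and let $r=s-l\omega$. Then $|r|\leq\min(6h,|s|)$. The point $t=s-r/2$ satisfies $|t|\leq2|s|$ and
\[
|\Fcal Q_\pm(t)\Fcal Q_\pm(s-t)|=\Fcal z\big(r/(4h)\big)^2\geq c_\star.
\]
Hence $(Q_\pm,Q_\pm)\in\Qcal(0,c_\star,E)$ for large $n$.

The Fourier transform of $T(f_\pm^\flat,Q_\pm,Q_\pm)$ is the sum, over $l_0\in\{-1,0,1\}$ and $l_1,l_2\in\Zbb$, of
\[
(\pm1)^{l_0+l_1+l_2}\Big(\frac{h^{-\beta}}2\Big)^{|l_0|}\Fcal\varphi^\flat(t_0-l_0\omega)\,\Fcal z\Big(\frac{t_1-l_1\omega}{2h}\Big)\Fcal z\Big(\frac{t_2-l_2\omega}{2h}\Big).
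\]
A nonzero term has $|l_1+l_2-l_0|\,\omega\leq2h+4h+4h<\omega$. Thus $l_0=l_1+l_2$, and its sign factor equals $1$. The two signed measures are again equal, and \eqref{eq:twopoint} follows from \eqref{eq:T}.

\subsection{Proof of Proposition \ref{prop:stab2}}\label{proof:stab2}

Let $e_1,\dots,e_p$ be the canonical basis of $\Rbb^p$. There is a constant $\nu\in(0,1]$ such that $|\Psi(se_j)|\geq1/2$ for $|s|\leq\nu$, for all $j$ and all parameters. In particular, all the $|\Phi_j|$ are at least $1/2$ on $[-\nu,\nu]$. Since $\Phi_2'(0)=0$, we have Kotlarski's identity
\[
\Phi_0(s)=\exp\int_0^s\frac{\partial_2\Psi(re_1)}{\Psi(re_1)}\,dr,\qquad|s|\leq\nu.
\]
Together with \eqref{eq:landau} and $\Phi_j(s)=\Psi(se_j)/\Phi_0(s)$, it shows that $|\Phi_j-\tilde\Phi_j|\leq C\sqrt\delta$ on $[-\nu,\nu]$ for $0\leq j\leq p$.

Now fix $j\geq1$ and $|t|\leq H-1$. To avoid dividing by $\Phi_0(t)$, which may vanish, we introduce the entire function
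\[
F(z)=\Phi_j(t)\Phi_0(z)-\tilde\Phi_j(t)\tilde\Phi_0(z),\qquad\text{for which}\quad F(0)=\Phi_j(t)-\tilde\Phi_j(t).
\]
Choose $j'\in\{1,\dots,p\}\setminus\{j\}$. For $|s|\leq\nu$ we have $\Phi_j(t)\Phi_0(t+s)=\Psi(te_j+se_{j'})/\Phi_{j'}(s)$. Hence $|F|\leq C\sqrt\delta$ on $I=[t-\nu,t+\nu]$. For $j=0$, we take instead $F=\Phi_0-\tilde\Phi_0$ and $I=[-\nu,\nu]$.

In both cases, \eqref{eq:tail} gives $|F|\leq e^{C_1H^\rho}$ on $|z|\leq10H$ for some constant $C_1$. Lemma \ref{lem:extra} with $k=\lceil(C_1+1)H^\rho\rceil$ yields
\[
\sup_{|z|\leq2H}|F(z)|\leq C(9H/\nu)^k\sqrt\delta+e^{-H}.
\]
If the constant $c$ in the definition of $H$ is small enough, then $(9H/\nu)^k\leq\delta^{-1/4}$ for small $\delta$. Since $C\delta^{1/4}\leq e^{-H}$ for small $\delta$, the proposition follows.

\subsection{Proof of Theorem \ref{thm:regup}}\label{proof:regup}

We write $xf$ for the function $x\mapsto xf(x)$. The density of $Y$ is $q=T(f,g_1,\dots,g_p)$, and $mq=N$, where $N=T(xf,g_1,\dots,g_p)$. The first lemma says that one factor of $\Psi$ is enough to recover $\Fcal N$.

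\begin{lemma}\label{lem:onefactor}
Let $\theta,\tilde\theta$ satisfy \textup{(H1)} and \textup{(H2)}, with $|\Psi-\tilde\Psi|\leq\delta\leq1$ on $\Rbb^p$. Let $t\in\Rbb^p$, and suppose that $|\Phi_j-\tilde\Phi_j|\leq\delta$ on $[t_j,t_j+1]$ for some $j\in\{0,\dots,p\}$. Then $|\Fcal(N-\tilde N)(t)|\leq C\delta^{1/3}$.
\end{lemma}
\begin{proof}
For $0\leq l\leq p$, let $U_l(t)=\prod_{l'\neq l}\Phi_{l'}(t_{l'})$ and $D_l=\Phi_l'(t_l)U_l(t)-\tilde\Phi_l'(t_l)\tilde U_l(t)$. Then $D_0=i\Fcal(N-\tilde N)(t)$. For $l\geq1$ we have $D_0+D_l=\partial_l(\Psi-\tilde\Psi)(t)$, which is $O(\sqrt\delta)$ by \eqref{eq:landau}. So it suffices to bound $D_j$.

For $r\in[0,1]$, let $a(r)=\Phi_j(t_j+r)$ and $b(r)=(U_j-\tilde U_j)(t+re_{\max(j,1)})$. The assumptions give $|a(r)b(r)|\leq2\delta$. By \eqref{eq:landau} applied to $\Phi_j-\tilde\Phi_j$,
\[
|D_j|\leq|a'(0)b(0)|+C\sqrt\delta.
\]
The functions $a'$ and $b$ are bounded by a constant $C_1$ and are $C_1$-Lipschitz. Let $\tau=\min(|a'(0)|,|b(0)|)$ and $r=\tau/(2C_1)\leq1$. Then $|b(0)|$ and $|b(r)|$ are at least $\tau/2$, and $|a(r)-a(0)|\geq r\tau/2$. So $|ab|\geq r\tau^2/8$ at one of the points $0$ and $r$. This gives $\tau^3\leq32C_1\delta$, and hence $|a'(0)b(0)|\leq C_1\tau\leq C\delta^{1/3}$.
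\end{proof}

\begin{lemma}\label{lem:L1}
Let $\alpha_\star=\min(1,\alpha_1,\dots,\alpha_p)$. Let $G$ be a sum of at most four functions $T(\mu_0,\dots,\mu_p)$, where $\int(1+|x|)|\mu_j(x)|dx\leq C$ for all $j$, and $\|\mu_j-K_b*\mu_j\|_1\leq Cb^{-\alpha_\star}$ for all $j\geq1$ and $b\geq1$. If $|\Fcal G|\leq\delta\leq1$ on $\Rbb^p$, then $\|G\|_1\leq C'\delta^{\alpha_\star/(2p+\alpha_\star)}$.
\end{lemma}
\begin{proof}
Let $G_b$ be the convolution of $G$ with $K_b$ in each coordinate. By \eqref{eq:T}, $\|G-G_b\|_1\leq Cb^{-\alpha_\star}$. By Fourier inversion, $\|G_b\|_\infty\leq Cb^p\delta$. The integral of $|G|$ outside $[-b,b]^p$ is at most $C/b$. Thus $\|G\|_1\leq C(b^{-\alpha_\star}+b^{2p}\delta)$, and we take $b=\delta^{-1/(2p+\alpha_\star)}$.
\end{proof}

\noindent\emph{Reduction to $L_1$ distances.} Write $\tilde\theta=\widehat\theta_n$, and let $\Pi$ be the projection on $[-R,R]$. Almost everywhere,
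\[
|\Pi\tilde m-\Pi m|\,q\leq|N-\tilde N|+R|q-\tilde q|.
\]
Indeed, if $|\tilde m|\leq R$, the left side is at most $|\tilde mq-N|=|\tilde N-N+\tilde m(q-\tilde q)|$. If $\tilde m>R$, it is at most $(Rq-N)_+$, and $R\tilde q\leq\tilde N$. The case $\tilde m<-R$ is symmetric. Jensen's inequality gives $\int(\Pi m-m)^2q\leq\Ebb(|X|-R)_+^2$. Therefore
\begin{equation}\label{eq:reduction}
\int(\Pi\tilde m-m)^2q\leq2\,\Ebb\big[X^2\mathbf 1_{|X|>R}\big]+4R\|N-\tilde N\|_1+4R^2\|q-\tilde q\|_1.
\end{equation}
The left side is always at most $CR^2$. So the complement of the event of Proposition \ref{prop:md} contributes $O(R^2/n)$ to the regret, and we now work on that event.

If $|t_j|>n$ for some $j\geq1$, then $|\Psi(t)|\leq|\Phi_j(t_j)|\leq\|g_j-K_{n/2}*g_j\|_1\leq Cn^{-\alpha_\star}$, and likewise for $\tilde\Psi$. Hence $|\Psi-\tilde\Psi|\leq\delta:=Cn^{-\alpha_\star/4}$ on all of $\Rbb^p$. By Lemma \ref{lem:L1}, $\|q-\tilde q\|_1\leq Cn^{-c}$.

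\medskip\noindent\emph{Proof of (ii).} Here $\Phi_1=\tilde\Phi_1$. Lemma \ref{lem:onefactor} applies at every $t$, and Lemma \ref{lem:L1} gives $\|N-\tilde N\|_1\leq Cn^{-c}$. By \eqref{eq:tail} and the Cauchy--Schwarz inequality, the first term on the right of \eqref{eq:reduction} is $O(n^{-1/2})$. This proves (ii).

\medskip\noindent\emph{Proof of (i).} Let $H$ be given by Proposition \ref{prop:stab2}, and let $h=H/4$, which is of order $(\log n/\log\log n)^{1/\rho}$. By \eqref{eq:tail} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:R}
\Ebb\big[(1+X^2)\mathbf 1_{|X|>R}\big]\leq C(\log n)^{-\alpha}\leq Ch^{-\alpha}.
\end{equation}
For a function $\mu$ on $\Rbb$, write $\mu^\sharp=\mu-K_h*\mu$. We have $(xf)^\sharp=xf^\sharp+(xK_h)*f$. By \eqref{eq:R} and the rapid decay of $K$,
\[
\|xf^\sharp\|_1\leq2R\|f^\sharp\|_1+\int_{|x|>2R}|x|\,(f+|K_h|*f)\leq CRh^{-\alpha_0}.
\]
The Fourier transform of $xK_h$ vanishes on $[-h,h]$. So $(xK_h)*f=(xK_h)*(f-K_{h/2}*f)$, whose norm is $O(h^{-\alpha_0})$. By \eqref{eq:T}, the function $N^\sharp:=T((xf)^\sharp,g_1^\sharp,\dots,g_p^\sharp)$ thus satisfies $\|N^\sharp\|_1\leq CRh^{-\alpha}$. The same holds for $\tilde N^\sharp$.

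The Fourier transform of $G=(N-\tilde N)-(N^\sharp-\tilde N^\sharp)$ is
\[
\Fcal(N-\tilde N)(t)\,\Big[1-\prod_{j=0}^p\big(1-\Fcal K(t_j/h)\big)\Big].
\]
It vanishes unless $|t_j|\leq2h$ for some $j\in\{0,\dots,p\}$. At such a point, Proposition \ref{prop:stab2} allows us to apply Lemma \ref{lem:onefactor} with $2e^{-H}$ in place of $\delta$. So $|\Fcal G|\leq Ce^{-H/3}$ everywhere. The four terms of $G$ satisfy the assumptions of Lemma \ref{lem:L1} uniformly in $h\geq1$, because convolutions commute and $\int(1+|x|)|K_h|\leq C$. Hence $\|G\|_1\leq Ce^{-cH}$, and $\|N-\tilde N\|_1\leq CRh^{-\alpha}$. By \eqref{eq:reduction} and \eqref{eq:R}, the regret is at most $CR^2h^{-\alpha}\leq Cr_n$.

\subsection{Proof of Theorem \ref{thm:reglow}}\label{proof:reglow}

We add a small oscillating bump to each of the $p+1$ densities, at frequencies such that the bumps can only be observed jointly. Moving the bump of the signal in one direction, and the bumps of the errors in the other, then leaves the distribution of $Y$ almost unchanged. It does change the posterior mean. Throughout, $n$ is large enough.

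\medskip\noindent\emph{Step 1: construction.} Choose constants $c_1,\sigma>0$ such that
\[
c_1\sup_{x>0}x^\kappa e^{-\alpha_0x/2}\leq\frac S2,\qquad\sigma=\min\Big(\frac S8,\frac{\sqrt E}2,\frac{c_1e^{-\alpha}}{12}\Big).
\]
Set
\[
k=\Big\lceil\rho(2p+10)\frac{\log n}{\log\log n}\Big\rceil,\quad h=\frac{C_\rho k^{1/\rho}}\sigma,\quad b=\sqrt h,\quad\ell=\lceil\log h\rceil,\quad a=c_1\ell^\kappa.
\]
Let $\eta_j=h^{-\alpha_j}$ for $0\leq j\leq p$, and $\eta=\prod_j\eta_j=h^{-\alpha}$. Note that $a^2\eta$ is of order $r_n$. The frequencies are $\omega_j=3^{j-1}h$ for $1\leq j\leq p$, and $\omega_0=\omega_1+\dots+\omega_p$. We write $\omega\cdot y=\sum_{j\geq1}\omega_jy_j$.

Let $v$ be given by Lemma \ref{lem:kernel}, and let $u$ be a fixed even smooth density supported in $[-\sigma,\sigma]$. Let $\zeta_b$ be the density proportional to $K(bx/4)^2$. Put $\varphi=u*v$ and $\psi=u*\zeta_b$. Then $[\varphi]\leq2\sigma$, the density $\psi$ is even, and $\Fcal\psi$ is supported in $[-b,b]$. By \eqref{eq:tail} with $r=\ell$, and by the rapid decay of $K$,
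\begin{equation}\label{eq:local}
\int_{|x|>a/6}\varphi\leq(12\sigma/c_1)^\ell\leq\eta,\qquad\int_{|x|>a/6}\psi\leq\int_{|x|>c_1/12}\zeta_b\leq C\eta.
\end{equation}
Define the background densities
\begin{align*}
f^\circ(x)&=(1-2\eta_0)\varphi(x)+\eta_0\big(\varphi(x-a)+\varphi(x+a)\big),\\
g_j^\circ(x)&=(1-4\eta_j)\psi(x)+\eta_j\sum_{l\in\{-4,-2,2,4\}}\psi(x-la),
\end{align*}
and the two parameters $\theta_\pm$ by
\begin{align*}
f_\pm(x)&=f^\circ(x)+\eta_0\,\varphi(x\mp a)\cos(\omega_0x),\\
g_{j,\pm}(x)&=g_j^\circ(x)+\eta_j\,\psi(x-3a\pm a)\cos(\omega_jx).
\end{align*}
We use the notation $q_\pm,N_\pm,m_\pm$ of Section \ref{proof:regup}.

\medskip\noindent\emph{Step 2: $\theta_\pm$ belong to $\Theta_p$.} We have $0\leq f_\pm\leq2f^\circ$ and $0\leq g_{j,\pm}\leq2g_j^\circ$. The oscillating part of $f_\pm$ has integral zero, because $\Fcal v(\pm\omega_0)=0$. The oscillating part of $g_{j,\pm}$ has a Fourier transform vanishing near $0$, so all its moments are zero. Thus all these functions are densities. Each $g_{j,\pm}$ is centred, with variance at most $\sigma^2+Cb^{-2}+40\eta_ja^2\leq E$.

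Since $4\eta_0\leq e^{-\alpha_0\ell/2}$, for every integer $r\geq1$ we have
\[
\Big(\int|x|^rf_\pm\Big)^{1/r}\leq2\sigma r^\kappa+(4\eta_0)^{1/r}(a+2\sigma r^\kappa)\leq r^\kappa\Big(4\sigma+c_1(\ell/r)^\kappa e^{-\alpha_0\ell/(2r)}\Big)\leq Sr^\kappa.
\]

For the regularity, fix an integer $r\geq\alpha$. All the moments of $K$ of positive order vanish, so $\|\mu-K_s*\mu\|_1\leq C\min(\|\mu\|_1,s^{-r}\|\mu^{(r)}\|_1)$ for $s\geq1$. The derivatives of $\varphi$ and $\psi$ are bounded in $L_1$ by those of $u$. The backgrounds therefore contribute at most $Cs^{-r}$. The $j$-th oscillating part contributes at most $C\eta_j\min(1,(h/s)^r)\leq Cs^{-\alpha_j}$. So $\theta_\pm\in\Theta_p$ as soon as $L$ exceeds a constant $L_0$.

\medskip\noindent\emph{Step 3: only the joint oscillation is visible.} Write each cosine as a sum of two exponentials, and expand $q_\pm$ and $N_\pm$ by multilinearity. The terms are indexed by $(l_0,\dots,l_p)\in\{-1,0,1\}^{p+1}$. Here $l_j=0$ selects the background in the $j$-th argument, and $l_j\neq0$ selects the part containing $e^{il_j\omega_jx}$.

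The Fourier transform of such a term is supported in the cube $|t_j+l_j\omega_j|\leq b$, $1\leq j\leq p$. On this cube,
\[
|t_0+l_0\omega_0-Mh|\leq pb,\qquad\text{where}\quad M=\sum_{j=1}^p(l_0-l_j)3^{j-1}.
\]
Suppose that the $l_j$ are not all equal. Then $M\neq0$, because the first nonzero coefficient $l_0-l_j$ is not divisible by $3$. For $|s-Mh|\leq(p+1)b$, Lemma \ref{lem:kernel} and $k\log h\sim(2p+10)\log n$ give
\[
|\Fcal v(s)|\leq4\big(16(p+1)^2/h\big)^k\leq n^{-2p-8}.
\]
Let $\mu_0$ be the part of $f_\pm$ selected by $l_0$. We have $|\Fcal\mu_0(t_0)|\leq|\Fcal v(t_0+l_0\omega_0)|$, and $|(\Fcal\mu_0)''|\leq\int x^2f^\circ\leq C$. By \eqref{eq:landau}, both $\Fcal\mu_0(t_0)$ and $\Fcal(x\mu_0)(t_0)$ are $O(n^{-p-4})$ on the cube. By Fourier inversion, the corresponding terms of $q_\pm$ and $N_\pm$ are $O(n^{-p-3})$, uniformly in $y$.

The term with all $l_j=0$ does not depend on the sign. There remain the two terms in which all the $l_j$ equal $1$, or all equal $-1$. Since $e^{i\omega_0x}\prod_{j\geq1}e^{i\omega_j(y_j-x)}=e^{i\omega\cdot y}$, the change of variable $x\to x\pm a$ shows that their sums in $q_\pm$ and in $N_\pm$ are respectively
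\[
2^{-p}\eta\cos(\omega\cdot y)B_0(y)\qquad\text{and}\qquad2^{-p}\eta\cos(\omega\cdot y)\big(B_1(y)\pm aB_0(y)\big),
\]
where $B_r(y)=\int x^r\varphi(x)\prod_{j\geq1}\psi(y_j-x-3a)\,dx$. Consequently, uniformly in $y$,
\begin{equation}\label{eq:diff}
q_+-q_-=O(n^{-p-3}),\qquad N_+-N_-=2^{1-p}a\eta\cos(\omega\cdot y)B_0(y)+O(n^{-p-3}).
\end{equation}
Integrating over $[-n,n]^p$, and using second moments outside this cube, we obtain
\begin{equation}\label{eq:tv}
\|q_+-q_-\|_1\leq Cn^{-2}.
\end{equation}

\noindent\emph{Step 4: separation of the posterior means.} Let $\Acal=\{y:\max_j|y_j-3a|\leq a/3\}$. The function $B_0$ is a probability density. Since $\Fcal\psi(2\omega_1)=0$, we have $\int\cos^2(\omega\cdot y)B_0(y)dy=1/2$. By \eqref{eq:local}, $B_0$ has mass at most $C\eta$ outside $\Acal$. So \eqref{eq:diff} gives
\begin{equation}\label{eq:sepN}
\int_\Acal|N_+-N_-|\geq ca\eta.
\end{equation}

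Next, $q_\pm\leq2^{p+1}T(f^\circ,g_1^\circ,\dots,g_p^\circ)$. The function $T(f^\circ,g_1^\circ,\dots,g_p^\circ)$ is the density of $(\xi_0+\xi_j+V+Z_j)_{1\leq j\leq p}$, where all the variables are independent, $V$ has density $\varphi$, each $Z_j$ has density $\psi$, $\xi_0\in\{0,\pm a\}$, and $\xi_j\in\{0,\pm2a,\pm4a\}$ for $j\geq1$. Moreover $\Pbb(\xi_j\neq0)\leq4\eta_j$ for $0\leq j\leq p$. By \eqref{eq:local}, outside an event of probability $C\eta$, all the $|V+Z_j|$ are at most $a/3$. The vector can then lie in $\Acal$ only if $\xi_0+\xi_j=3a$ for all $j\geq1$. This forces $\xi_0,\dots,\xi_p$ to be all nonzero. Hence
\begin{equation}\label{eq:mass}
\int_\Acal q_\pm\leq C\eta.
\end{equation}

Let $q_\star=\min(q_+,q_-)$. We have
\[
|N_+-N_-|\leq|m_+-m_-|\,q_\star+|m_+|(q_+-q_\star)+|m_-|(q_--q_\star).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:tv},
\[
\int|m_\pm|(q_\pm-q_\star)\leq\Big(\int m_\pm^2q_\pm\Big)^{1/2}\|q_+-q_-\|_1^{1/2}\leq\frac Cn.
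\]
So \eqref{eq:sepN} gives $\int_\Acal|m_+-m_-|q_\star\geq ca\eta$. By \eqref{eq:mass} and the Cauchy--Schwarz inequality again,
\[
\int(m_+-m_-)^2q_\star\geq ca^2\eta.
\]

\noindent\emph{Step 5: conclusion.} For any estimator $\widehat m$ and any value of the training sample,
\[
\int(\widehat m-m_+)^2q_++\int(\widehat m-m_-)^2q_-\geq\frac12\int(m_+-m_-)^2q_\star\geq ca^2\eta.
\]
Integrate this inequality against $\min(q_+^{\otimes n},q_-^{\otimes n})$, whose mass is at least $1-C/n$ by \eqref{eq:tv}. This gives $\Reg_{\theta_+}(\widehat m)+\Reg_{\theta_-}(\widehat m)\geq ca^2\eta\geq c\,r_n$, and proves the theorem.

\end{document}
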